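# Differential Flatness of Generic Spatial Serial Robots with Well-Spaced Passive Joints

Claude

*Autonomous unpublished manuscript*

## Abstract

*External and internal convertible (EIC) control of underactuated balance robots inverts the unactuated dynamics only approximately. An exact inversion without integration exists when the robot is differentially flat. We study spatial serial chains of rigid links with revolute joints under uniform gravity, in which some joints are passive and have neither friction nor springs. For almost all geometries and mass distributions, we prove local flatness on an open dense set of motions if the chain has at least seven motors and any two passive joints are separated by at least eight motors. The number of passive joints is arbitrary and can exceed one ninth of all joints. Groups of up to five passive joints are allowed when thirty motors follow each group. In the other direction, almost every chain whose last five joints are passive is nowhere flat, however many motors it has. Within their domain, the flat outputs give causal feedback with exponentially stable linear error dynamics and no internal dynamics. Flatness at rest is not claimed.*

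## 1 Introduction

An underactuated balance robot must keep its passive joints from falling while its motors carry out a task. The external and internal convertible (EIC) design of Getz [1] replaces the unactuated dynamics by an algebraic equation, whose solution is the balance equilibrium manifold (BEM). Han and Yi [2] observed that when motors outnumber passive joints, this design can leave the motion in the null space of the inertial coupling uncontrolled. Their partial EIC (PEIC) controller reserves some motors for balance, and their null-space EIC (NEIC) controller adds feedback in the null space. The algebraic equation remains an approximation, so the guarantee is convergence to a ball, even with an exact model.

An exact algebraic inversion is available for differentially flat systems [3, 4]. Generic local flatness is known for controllable control-affine systems with one input fewer than states [5], and for controllable driftless systems with two fewer [6]. For mechanical systems, most criteria concern flat outputs that depend on the configuration alone [7–9]. Planar arms with a passive last joint are flat through the center of percussion [10]. Chains with several passive joints have been made flat by placing centers of mass on joint axes [11], and recent work still relies on this design [12]. The momentum conjugate to a cyclic passive joint was used as an output in [13]. To our knowledge, no published result gives flatness for spatial chains with generic parameters and arbitrarily many passive joints.

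This paper uses the redundant motors to make the inversion exact. We cut the chain at passive axes and take the positions and directions of these axes as coordinates. The dynamics then becomes triangular. A segment between two prescribed axes still has self-motions. Its moment balance is a total derivative plus terms that are only linear in the self-motion velocity. With four self-motion coordinates, two changes of variables turn this balance into an algebraic equation.

The main contribution is a pair of theorems for revolute chains on a fixed base, under uniform gravity, with free passive joints. For almost all parameters, a chain whose passive joints are well spaced is locally flat on an open dense set of motions. The number of motors needed grows only linearly with the number of passive joints. For almost all parameters, a chain ending in five passive joints is nowhere flat. The tools are classical. Lemma 2 extends to several equations the use of first integrals in [5, 14]. Lemma 3 consists of the Pfaff–Darboux and Cartan–Kähler constructions [15], with a regularity condition as in [16]. Lemma 4 rests on Silverman's canonical form [17]. The negative result applies the ruled-manifold criterion of Sluis and Rouchon [18, 19]. Motions that transmit no momentum are known in robotics as the reaction null space [20].

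Section 2 gives the model and the problem. Section 3 partitions the chain, and Section 4 inverts each part. The main theorems are stated in Section 5. Section 6 contains an example and a discussion, and Section 7 concludes. Proofs are collected in the Appendix.

## 2 Robot Dynamics and Problem Statement

### 2.1 Robot Dynamics

Consider a serial chain of $n+m$ rigid links and revolute joints in space, with a fixed base and constant gravity $g\neq0$. There are $n$ motors, with angles $q_a$, and $m\ge1$ passive joints, with angles $q_u$. The passive joints transmit no torque about their axes. In the notation of [2],

$$
\mathcal S_a:\ D_{aa}\ddot q_a+D_{au}\ddot q_u+H_a=u,\qquad
\mathcal S_u:\ D_{ua}\ddot q_a+D_{uu}\ddot q_u+H_u=0. \tag{1}
$$

The input is unconstrained, so the motions of the robot are the solutions of $\mathcal S_u$. For a passive joint whose axis has unit direction $s$ and passes through $o$, the corresponding row is

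$$
s\cdot\int (p-o)\times(\ddot p-g)\,dM=0, \tag{2}
$$

where $p$ runs over the material points beyond the joint.

The relative placements of the joints and the ten inertial parameters of each link form the connected manifold $\mathcal P=SE(3)^{n+m}\times\mathbb R^{10(n+m)}$. Physical robots, whose link inertias are positive definite, form an open subset. *Almost all* means all physical robots outside the zero set of a nonzero analytic function on $\mathcal P$.

### 2.2 Exact Inversion and Flatness

The BEM is obtained from $\mathcal S_u$ by prescribing $\ddot q_a$ and setting $\dot q_u=\ddot q_u=0$. We seek an inversion that drops no terms.

Consider a differential equation for an unknown curve, possibly containing given signals. Fix a smooth solution and a time $t_0$. A curve is *nearby* if finitely many of its derivatives are close to those of the fixed one around $t_0$. An output $\zeta$ *parametrizes* the equation if the following hold for all nearby given signals.

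1. The output is an analytic function of finitely many derivatives of the unknown and the given signals.
2. The unknown is an analytic function of finitely many derivatives of the output and the given signals.
3. These two maps are inverse bijections between nearby solutions and arbitrary nearby smooth curves $\zeta$.

The robot is *flat* at a motion and a time if some $\zeta\in\mathbb R^n$ parametrizes $\mathcal S_u$ there.

*Problem Statement*: Find the placements of passive joints for which the robot is flat without a specially designed geometry or mass distribution, and construct the flat outputs.

## 3 Unit-Based Robot Dynamics Model

### 3.1 Partition of the Chain

We cut the chain into a *base*, which contains only motors and may be empty, followed by consecutive *units*. Each unit starts with a passive joint, called its *root*, and owns the link after each of its joints. There are three types.

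- **Type I:** the root, followed by at least 3 motors.
- **Type II:** a stretch containing at most five passive joints, followed by at least 25 motors.
- **Type III:** a stretch containing one or two passive joints.

The passive joints are *well spaced* if there is a cut in which every unit except the last has type I or II and ends with five additional motors. We call these *closing motors*. They raise the motor counts to 8 and 30. If the only unit has type III, the base must end with five closing motors.

For unit $j$, let $s_j$ be the direction of the root axis and $o_j$ a material point on it. Put $w_j=(o_j,s_j)\in\mathbb R^3\times S^2$. We make two local changes of coordinates.

First, each root angle is replaced by a *roll angle*. This is the rotation of the unit's first link about $s_j$, measured from a reference direction that depends only on $s_j$. Second, each set of five closing angles is replaced by the $w_j$ that follows it. Condition $\mathcal C_0$ below makes this possible.

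We then select the *inner variables* $a_j$ of each unit.

- For type I, $a_j\in\mathbb R^4$ consists of the roll angle and the first three motor angles.
- For type II, the *head* runs from the root through the fourth motor after the last passive joint. The next 21 motor angles form $a_j$. The links of the unit not owned by head joints form the *body*.
- For type III, $a_j=o_j\in\mathbb R^3$.

All other coordinates are *task coordinates*, denoted by $z$. The links of unit $j$ and of later units depend only on $z,a_j,a_{j+1},\dots$. By (2), the same is true of the passive equations of unit $j$. Thus $\mathcal S_u$ is triangular.

### 3.2 Unit Dynamics

We drop the index $j$. For types I and II, let $\pi$ collect the quantities other than $a$ that determine the poses of the unit's links. These are its root axis, the next root axis if there is one, and its remaining angles. The symbol $\tau$ denotes terms that involve only $z$, later inner variables, and their derivatives.

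**Type I.** Put $\rho=p-o$ and $\Lambda=\int\rho\times\dot\rho\,dM$, integrating over the unit. Equation (2) becomes

$$
\frac{d}{dt}(s\cdot\Lambda)-\dot s\cdot\Lambda+s\cdot\int\rho\times(\ddot o-g)\,dM=\tau .
$$

Here $\Lambda$ is linear in $(\dot a,\dot\pi)$, while $s$ and $o$ depend only on $\pi$. Therefore

$$
\frac{d}{dt}\big[\theta(a,\pi)\dot a\big]+\gamma(a,\pi,\dot\pi)\dot a+f(a,\pi,\dot\pi,\ddot\pi)=\tau . \tag{3}
$$

We have $\gamma(a,\pi,0)=0$ and

$$
f(a,\pi,0,0)=G(a,\pi):=-s\cdot\int\rho\times g\,dM .
$$

The one-form $\theta$ is the root's row of $D\,dq$, restricted to the inner variables.

**Type II.** Let $M_b$, $c$ and $L$ be the mass, the center of mass, and the angular momentum about the origin of the body. Joint $\alpha$ of the head has twist $\xi_\alpha(z)=(s_\alpha,\,o_\alpha\times s_\alpha)$. The passive equations are

$$
\langle \xi_\alpha(z),W\rangle=\tau_\alpha,\qquad W=\big(\dot L-M_b\,c\times g,\ M_b(\ddot c-g)\big), \tag{4}
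$$

where

$$
L=\lambda(a,\pi)\dot a+\lambda_\pi(a,\pi)\dot\pi . \tag{5}
$$

Designate five head joints, including all the passive ones. For a designated motor, (4) defines an *auxiliary output* $\tau_\alpha$. Let $W^*(z)$ be the wrench formed from the signed $5\times5$ minors of the five twists. It annihilates all of them.

**Type III.** The positions of the unit's points relative to $o$ depend only on $z$. Hence

$$
N_\alpha(z)\cdot\ddot o=\tau_\alpha,\qquad N_\alpha=s_\alpha\times\int(p-o_\alpha)\,dM, \tag{6}
$$

where the integral covers the links beyond joint $\alpha$. If there is one passive joint, choose a vector $N_2$ fixed in the unit's first link and not parallel to $N_1$. Then (6) defines an auxiliary output $\tau_2$.

### 3.3 Nondegeneracy Conditions

Below, $d$ denotes the exterior derivative in $a$ with $\pi$ fixed. We impose the following conditions at a configuration.

- $\mathcal C_0$: Each set of closing motors moves the following $w_j$ with rank five.
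- $\mathcal C_1$: For each type I unit, $d\theta\wedge d\theta\neq0$ and $\theta\wedge d\theta\wedge dG\neq0$.
- $\mathcal C_2$: For each type II unit:
  - (i) There are vectors $e_1,e_2,e_3$ with $dc(e_i)=\lambda(e_i)=d\lambda(e_i,e_l)=0$ such that the 15 covectors $dc$, $\lambda$, $d\lambda(e_i,\cdot)$ are independent.
  - (ii) The five designated twists are independent, and the root axis is not parallel to $g$. As the head angles vary with the root axis fixed, $W^*$ spans a five-dimensional space.
- $\mathcal C_3$: For a type III unit, the vectors $N_\alpha$ of its passive joints are independent.

The next lemma is proved in Appendix A.1.

**Lemma 1.** *Fix a well-spaced placement and a corresponding cut. For almost all parameters, $\mathcal C_0$–$\mathcal C_3$ hold on an open dense set of configurations.*

## 4 Exact Inversion Design

### 4.1 Auxiliary Results

The first lemma removes derivatives from a first-order equation. The proofs of all three lemmas are in Appendices A.2–A.4.

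**Lemma 2.** *Consider $\nu$ analytic equations*

$$
\beta(x,\varpi)\dot x+F(x,\varpi,\dot\varpi)=\tau \tag{7}
$$

*with given signals $\varpi,\tau$. Let $x=\Upsilon(y,k,\varpi)$, $y\in\mathbb R^\nu$, be an analytic change of variables such that the vectors $e_i=\partial\Upsilon/\partial y_i$ satisfy $\beta e_i\equiv0$. Define*

$$
J(e)=d\beta(e,\dot x)-(\partial_\varpi\beta\cdot\dot\varpi)\,e+\partial_xF\,e . \tag{8}
$$

*Then $k$ parametrizes (7) wherever $J(e_1),\dots,J(e_\nu)$ are independent.*

The next lemma supplies changes of variables.

**Lemma 3.** *The following local coordinates exist and depend analytically on the parameters.*

1. *Under $\mathcal C_1$, there are coordinates $(b,h)\in\mathbb R^2\times\mathbb R^2$ for $a$ with $\theta=b_1dh_1+b_2dh_2$ and $\partial_bG\ne0$.*
2. *Under $\mathcal C_2$(i), there are coordinates $(y,k)\in\mathbb R^3\times\mathbb R^{15}$ on the level sets of $c$ with $\lambda(\partial_{y_i})\equiv0$. At the given configuration, $\partial_{y_i}=e_i$.*

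The third lemma treats linear equations.

**Lemma 4.** *Consider*

$$
\dot X=AX+\mu\,\phi(z)+\psi , \tag{9}
$$

*with unknowns $X\in\mathbb R^\nu$ and $\mu\in\mathbb R$, and given signals $z,\psi$. Let $A$ be constant and $\phi$ analytic on a ball. Put $\phi_0=\phi$, $\phi_{i+1}=A\phi_i-\dot\phi_i$, and $\Delta=\det[\phi_0\cdots\phi_{\nu-1}]$.*

1. *Wherever $\Delta\ne0$, the output $\ell X$ parametrizes (9), where $\ell$ is the last row of $[\phi_0\cdots\phi_{\nu-1}]^{-1}$.*
2. *Suppose that no row vector $\eta\neq0$ satisfies $\eta e^{-At}\phi(z)=0$ for all $t,z$. Then $\Delta\not\equiv0$ along some analytic curve $z(t)$.*

### 4.2 Inversion of a Type I Unit

In the coordinates of Lemma 3, $\theta\dot a$ equals $b\cdot\dot h$ plus a term linear in $\dot\pi$. Thus (3) takes the form (7), with one equation, unknown $x=b\in\mathbb R^2$, and $\varpi=(h,\dot h,\pi,\dot\pi)$. Set

$$
e=(-\beta_2,\beta_1)^T,\qquad R=J(e).
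$$

If $R\ne0$, then $e\neq0$. The flow-box theorem with parameters gives coordinates $(y,k)$ in which $e=\partial_y$. By Lemma 2, the three outputs $(h_1,h_2,k)$ parametrize (3).

When $\dot\pi=\ddot\pi=0$, we have $\beta=\dot h^T$ and $F=b\cdot\ddot h+G$. The two terms in (8) that contain $\ddot h$ cancel, so

$$
R=\dot h_1\,\partial_{b_2}G-\dot h_2\,\partial_{b_1}G . \tag{10}
$$

### 4.3 Inversion of Type II and Type III Units

For type II, regard the auxiliary outputs as free signals. The five equations (4) say that $W$ equals a known signal plus $\mu W^*(z)$. This is (9) with $X=(L,c,\dot c)\in\mathbb R^9$. Where $\Delta\neq0$, one output $\ell X$ determines $L$ and $c$.

Equation (5) then has the form (7) on the level sets of $c$, with $\varpi=(\pi,c)$. Lemmas 2 and 3 apply. The auxiliary outputs, $\ell X$ and $k\in\mathbb R^{15}$ therefore parametrize the unit's equations wherever

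$$
R=\Delta\,\det\big[J(\partial_{y_1})\ \ J(\partial_{y_2})\ \ J(\partial_{y_3})\big]\neq0 .
$$

For type III, (6) says that $\ddot o$ equals a known signal plus $\mu\,N_1\times N_2$. This is (9) with $X=(o,\dot o)\in\mathbb R^6$. The output $\ell X$, together with the auxiliary output if present, parametrizes the unit's equations wherever $R=\Delta\neq0$.

We write $\zeta_j$ and $R_j$ for the outputs and the function $R$ of unit $j$. In each case, $\dim\zeta_j$ equals $\dim a_j$ minus the number of passive joints in the unit.

## 5 Flatness and Stability Analysis

### 5.1 Flatness Results

The functions $R_j$ involve at most eight derivatives of $q$. They are therefore functions on the space $\mathcal J$ of values of $(q,\dot q,u,\dot u,\dots,u^{(6)})$. The following theorem is proved in Appendix A.5.

**Theorem 1.** *Consider the robot of Section 2.1 with well-spaced passive joints.*

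1. *If $\mathcal C_0$–$\mathcal C_3$ hold at $q^*$, then $(z,\zeta_1,\zeta_2,\dots)$ is a local flat output at every point of an open dense subset of the part of $\mathcal J$ over a neighborhood of $q^*$.*
2. *For almost all parameters, the robot is flat on an open dense subset of $\mathcal J$.*

**Corollary 1.** *For almost all parameters, the robot is flat on an open dense subset of $\mathcal J$ in each of the following cases.*

1. *There are at least 7 motors, and any two passive joints are separated by at least 8 motors.*
2. *The passive joints form consecutive groups of at most five, each followed by at least 30 consecutive motors.*
3. *There are two passive joints, placed anywhere, and at least 36 motors.*

*Proof.* In case 1 with $m\ge2$, use type I units followed by a type III unit. If $m=1$, either five motors precede the passive joint or three follow it, so type III or type I applies. In case 2, use type II units.

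In case 3, use type III if five motors precede the first passive joint. Use types I and III if eight motors lie between the passive joints. Otherwise at least $36-4-7=25$ motors follow the second passive joint, and type II applies. ∎

Some condition on the placement is necessary, as the next theorem shows. It is proved in Appendix A.6.

**Theorem 2.** *Suppose that the last five joints of the robot in Section 2.1 are passive. For almost all parameters, the robot is not flat at any motion and time, whatever the number and placement of its motors. This remains true if the maps defining flatness are only required to be smooth.*

### 5.2 Closed-Loop Dynamics

Flatness yields a controller by the standard construction of [4], recalled in Appendix A.7.

**Corollary 2.** *Near a motion and time at which Theorem 1 gives a flat output $\zeta$, there are an integer $r$ and a dynamic state feedback that make the entire closed loop diffeomorphic to $\zeta^{(r)}=v$. For a nearby smooth reference $\zeta_d$, put $\varepsilon=\zeta-\zeta_d$ and*

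$$
v=\zeta_d^{(r)}-\sum_{i<r}k_i\,\varepsilon^{(i)},
$$

*where $\sigma^r+\sum_{i<r}k_i\sigma^i$ is Hurwitz. While both trajectories stay in a fixed small neighborhood, the errors in all positions and velocities are bounded by $Ce^{-\kappa t}\sum_{i<r}|\varepsilon^{(i)}(0)|$, with constants $C,\kappa>0$.*

The controller uses only current derivatives of the reference, and the bound has no residual term.

## 6 Example and Discussion

### 6.1 A Rotary Pendulum with an Articulated Link

A motor with angle $\varphi$ turns a horizontal arm of length $l$ about the vertical. A passive joint at the tip has its axis along the arm. It carries four links, joined by three motors whose axes are parallel to the passive axis. Idealize the inertia of these links as two unit point masses, at the ends of the second and fourth links.

Let $(r_i,h_i)$ be the polar coordinates of the masses in the pendulum plane, with angles measured from the horizontal. Then $\theta=r_1^2dh_1+r_2^2dh_2$, and (2) is equivalent to

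$$
k=r_1^2\dot h_1+r_2^2\dot h_2,
$$

$$
\dot k+\sum_{i=1}^2\Big(|g|\,r_i\cos h_i-l\ddot\varphi\,r_i\sin h_i+\dot\varphi^2r_i^2\sin h_i\cos h_i\Big)=0 .
$$

These are algebraic equations for $r_1,r_2$. Hence $(\varphi,h_1,h_2,k)$ is a flat output wherever their Jacobian is nonsingular and the mass positions are local coordinates. For general inertias and nonparallel axes, Section 4.2 constructs $h_1,h_2,k$ by solving ordinary differential equations.

### 6.2 Discussion

The task coordinates $z$ correspond to the coordinates that PEIC control tracks directly. The outputs $\zeta_j$ take over the role of the NEIC compensation, and (7) replaces the BEM equation. Condition $\mathcal C_1$ makes the kernel of $\theta$ nonintegrable. It is thus a geometric counterpart of the non-constant kernel condition proposed in [2].

The results have three main limits. First, the flat outputs are local, and every $R_j$ vanishes at an equilibrium. Regulation at rest therefore needs another controller. Second, the construction uses an exact rigid-body model and does not cover a general learned residual. Third, the motor counts are not claimed to be minimal, and the classification is incomplete. Sufficiently many motors give generic flatness for every placement when $m\le2$, and fail to do so when $m\ge5$. The cases $m=3,4$ remain open.

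## 7 Conclusion

For almost all parameters, a spatial revolute chain with well-spaced free passive joints is locally flat on an open dense set of motions. The spacing required does not grow with the number of passive joints. In contrast, five consecutive passive joints at the tip generically prevent flatness, regardless of the number of motors. Flatness at the upright equilibrium, and chains ending in three or four passive joints, are left for future work.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The kinematic and inertial quantities are analytic on the connected manifold $\mathcal P\times\mathbb T^{n+m}$. The coordinate fields of the inner variables are obtained by Cramer's rule, so they are analytic after clearing denominators.

We show that each condition follows from the nonvanishing of an analytic function, and give one point where that function is nonzero. These points may differ between conditions and may have massless links. The product of the functions is then nonzero at some parameter value and configuration $q^*$. For any parameters at which it is nonzero at $q^*$, it is nonzero on an open dense set of configurations.

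**Condition $\mathcal C_0$.** Use the Gram determinant of the closing Jacobian. It is nonzero when three joints move the point $o$ independently, and two further axes through $o$ turn $s$ independently.

**Condition $\mathcal C_1$.** Use the coefficients of the two four-forms. Make the four inner axes parallel and horizontal. Put unit point masses on the second and fourth links, and make the other links massless. At a nonsingular configuration, the horizontal and vertical positions $(X_i,Y_i)$ of the masses are coordinates for $a$. With a suitable orientation,

$$
\theta=\sum_{i=1}^2(X_i\,dY_i-Y_i\,dX_i),\qquad G=|g|(X_1+X_2).
$$

Then $d\theta\wedge d\theta\ne0$, and $\theta\wedge d\theta\wedge dG\neq0$ whenever $X_1+X_2\ne0$.

**Condition $\mathcal C_2$(i).** Put a unit point mass after every third inner joint, and make the other links massless. Choose the geometry so that each triple of joints moves its mass with rank three. The seven positions are then coordinates for $a$.

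An orthogonal change of variables gives $\sqrt7\,c$ and six vectors $\rho=(\rho_1,\dots,\rho_6)$. On a level set of $c$,

$$
\lambda=\sum_i\rho_i\times d\rho_i,\qquad d\lambda(U,V)=2\sum_iU_i\times V_i .
$$

Choose a configuration at which $\{\rho_1,\rho_2,\rho_5\}$ and $\{\rho_3,\rho_4,\rho_6\}$ are bases. Define

$$
\begin{aligned}
e_1&=(\rho_1,0,0,0,\rho_5/2,0),& e_2&=(0,\rho_2,0,0,\rho_5/2,0),\\
e_3&=(0,0,\rho_3,0,0,\rho_6/2),& e_4&=(0,0,0,\rho_4,0,\rho_6/2).
\end{aligned}
$$

We have $d\lambda(e_i,e_l)=0$ and $2\lambda=\sum_{i=1}^4d\lambda(e_i,\cdot)$. In particular, $\lambda(e_i)=0$.

A relation $\sum_i\eta_i\cdot d\lambda(e_i,\cdot)=0$ requires

$$
\eta_i\parallel\rho_i\quad(i\le4),\qquad \eta_1+\eta_2\parallel\rho_5,\qquad \eta_3+\eta_4\parallel\rho_6 .
$$

Hence every $\eta_i$ is zero. The twelve covectors $\lambda$ and $d\lambda(e_i,\cdot)$, $i\le3$, are therefore independent on $\ker dc$, as required.

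For other parameters and configurations, define $e_1,e_2,e_3$ recursively. Take $e_l$ to be the orthogonal projection of its value in this example onto the common kernel of $dc$, $\lambda$ and $d\lambda(e_i,\cdot)$, $i<l$. These vectors are rational in the coefficients. The condition holds whenever the Gram determinants of the three projections and of the final 15 covectors are nonzero. Clearing denominators gives the required analytic function.

**Condition $\mathcal C_2$(ii).** Independence of the twists and a nonvertical root are determinant conditions. For the span, use the Gram determinant of $W^*$ at five suitable values of the head angles.

Freeze the undesignated joints. In a local frame, let the root axis be the third coordinate axis, and let the second designated axis be $\{(1,t,0):t\in\mathbb R\}$. Let the other three designated axes have independent directions and meet at

$$
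(1+\cos\vartheta,\ 0,\ \sin\vartheta),\qquad 0<\vartheta<\pi/2,
$$

where $\vartheta$ is the second designated angle. The five twists are independent. The wrench $W^*$ is a force with direction $(\cos\vartheta,0,\sin\vartheta)$ through the point $(0,0,-\tan\vartheta)$.

Rotating about the root axis gives wrenches that span all forces through this point. Two values of $\vartheta$ give two different points, and hence a five-dimensional span. The local frame can be tilted so that the root is not vertical.

**Condition $\mathcal C_3$.** Use the Gram determinant of the $N_\alpha$. With a single unit mass on the last link, these vectors are the velocities given to that mass by the passive joints. They are independent for suitable axes. ∎

### A.2 Proof of Lemma 2

Since $\beta e_i\equiv0$, substitution into (7) gives

$$
\beta(\Upsilon,\varpi)\big(\Upsilon_k\dot k+\Upsilon_\varpi\dot\varpi\big)+F(\Upsilon,\varpi,\dot\varpi)=\tau .
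$$

This equation contains no derivative of $y$. The derivative of its left side with respect to $y_i$ is

$$
(\partial_x\beta\cdot e_i)\dot x+\beta\dot e_i+\partial_xF\,e_i .
$$

Differentiating $\beta e_i\equiv0$ gives $\beta\dot e_i=-\dot\beta e_i$, so this expression equals $J(e_i)$.

The implicit function theorem now gives a unique nearby $y$, analytic in $(k,\dot k,\varpi,\dot\varpi,\tau)$. Every nearby curve $k$ thus gives exactly one nearby solution. Conversely, $k$ is an analytic function of $(x,\varpi)$. ∎

### A.3 Proof of Lemma 3

**Part 1.** Since $d\theta$ is nondegenerate, there is a unique field $Z$ with $d\theta(Z,\cdot)=\theta$. It satisfies $\theta(Z)=0$. Contracting the zero five-form $d\theta\wedge d\theta\wedge dG$ with $Z$ gives

$$
2\,\theta\wedge d\theta\wedge dG+(ZG)\,d\theta\wedge d\theta=0 .
$$

Hence $ZG\ne0$, and in particular $Z\neq0$.

Choose a first integral $h_1$ of $Z$ with $dh_1$ not parallel to $\theta$. The plane field $\{\theta=dh_1=0\}$ contains $Z$, so $d\theta$ vanishes on it. By the Frobenius theorem it has first integrals $h_1,h_2$. Therefore $\theta=b_1dh_1+b_2dh_2$.

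The condition $d\theta\wedge d\theta\neq0$ makes $(b,h)$ coordinates. Since $Zh=0$ and $ZG\ne0$, we have $\partial_bG\neq0$. The flow-box and Frobenius theorems both hold with analytic parameters.

**Part 2.** Take coordinates $x\in\mathbb R^{18}$ on the level sets of $c$, with parameter $\varpi=(\pi,c)$. The $e_i$ are independent because the covectors $d\lambda(e_i,\cdot)$ are. Start with $\Upsilon=x^*+Ek$, where the columns of $E$ complete the $e_i$ to a basis. We add the variables $y_1,y_2,y_3$ in turn.

Suppose that $\Upsilon(y_1,\dots,y_{l-1},k,\varpi)$ satisfies $\lambda(\partial_i\Upsilon)\equiv0$ for $i<l$, and that $\partial_i\Upsilon=e_i$ at the base point. Here $\partial_i=\partial/\partial y_i$.

Let $P(x,U_1,\dots,U_{l-1},\varpi)$ be the orthogonal projection of $e_l$ onto the common kernel of $\lambda$ and $d\lambda(U_i,\cdot)$, $i<l$. These covectors are independent near $U_i=e_i$. Thus $P$ is analytic and equals $e_l$ at the base point. The Cauchy–Kovalevskaya theorem solves

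$$
\partial_l\Upsilon=P(\Upsilon,\partial_1\Upsilon,\dots,\partial_{l-1}\Upsilon,\varpi),
$$

with the previous map as initial data at $y_l=0$.

By construction, $\lambda(\partial_l\Upsilon)\equiv0$. For $i<l$,

$$
\partial_l\big[\lambda(\partial_i\Upsilon)\big]=\partial_i\big[\lambda(\partial_l\Upsilon)\big]+d\lambda(\partial_l\Upsilon,\partial_i\Upsilon)=0,
$$

so the earlier identities persist. After three steps, the Jacobian at the base point is $[e_1\ e_2\ e_3\ E]$, which is invertible. ∎

### A.4 Proof of Lemma 4

**Part 1.** Put $\ell_0=\ell$ and $\ell_{i+1}=\ell_iA+\dot\ell_i$. Then

$$
\ell_{i+1}\phi_l=\ell_i\phi_{l+1}+\frac{d}{dt}(\ell_i\phi_l).
$$

By induction, $\ell_i\phi_l=0$ for $i+l<\nu-1$, and $\ell_i\phi_l=1$ for $i+l=\nu-1$. In particular, $\ell_0,\dots,\ell_{\nu-1}$ are independent.

For $\zeta=\ell X$ and $i<\nu$, the derivative $\zeta^{(i)}$ equals $\ell_iX$ plus known terms. Also, $\zeta^{(\nu)}$ equals $\ell_\nu X+\mu$ plus known terms. These relations form an invertible affine change of $(X,\mu)$ that turns (9) into a chain of integrators.

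**Part 2.** By assumption, there are $\nu$ pairs $(t_i,z_i)$ for which the vectors $e^{-At_i}\phi(z_i)$ are independent. After a small perturbation, the times are distinct. Choose an analytic curve in the ball with $z(t_i)=z_i$.

The components of $e^{-At}\phi(z(t))$ are linearly independent analytic functions, so their Wronskian is not identically zero. The $i$th derivative of this vector is $(-1)^ie^{-At}\phi_i$. The Wronskian is therefore $\pm\det(e^{-At})\,\Delta$. ∎

### A.5 Proof of Theorem 1

Take a small connected product neighborhood of $q^*$ on which all the configuration coordinates above are defined and the rank conditions persist. The part $\mathcal J^*$ of $\mathcal J$ over it is connected, and each $R_j$ is analytic on $\mathcal J^*$.

**Flatness where all $R_j\ne0$.** Prescribe $z$ and the outputs of the last unit. By Section 4, they determine its inner variables and solve its equations. These variables are given signals for the preceding unit, whose outputs then determine its own inner variables. Continue to the first unit.

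By triangularity, no step disturbs an equation already solved. Each step is a parametrization, so the composition parametrizes $\mathcal S_u$. The number of outputs is $(n+m)-m=n$.

It remains to show that no $R_j$ vanishes identically on $\mathcal J^*$.

**Freedom of the task coordinates.** In the equations of unit $j$, the coefficient of $\ddot a_j$ has full row rank. For type I it is $\theta\ne0$. For type II, $(\lambda,dc)$ has rank six and the twists are independent. For type III, this is $\mathcal C_3$.

Using right inverses from the last unit to the first, we obtain an ordinary differential equation for the inner variables. Thus every smooth curve $z(t)$ in the chart occurs locally in a motion, with any initial inner positions in the chart and any inner velocities.

**Type I.** Choose a state with $\dot\pi=0$ and $\dot h$ not parallel to $\partial_bG$. If the next unit is not of type III, or there is none, then $\pi$ depends only on $z$. Taking $z$ constant gives $\ddot\pi=0$.

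If the next unit has type III, set the acceleration of its root axis data $w$ to zero. Solve its equations for the accelerations of its roll angle and, if present, its second passive angle. Their coefficient matrix is a principal submatrix of $D$ and is invertible. These angles do not enter $\pi$. Keep the other task coordinates at rest and solve the earlier units as above. Again $\ddot\pi=0$.

In both cases, (10) gives $R_j\neq0$.

**Type II.** At $q^*$ with $\dot\varpi=0$, formula (8) gives $J(e_i)=d\lambda(e_i,\dot x)$. By $\mathcal C_2$(i), these columns form an arbitrary $3\times3$ matrix as $\dot x$ varies. Their determinant depends only on the state, so it is not identically zero.

To treat $\Delta$, solve the adjoint of $\dot L=M_b\,c\times g$, $\ddot c=0$. This gives

$$
\eta e^{-At}\phi(z)=\big\langle (S,V(t)),\,W^*(z)\big\rangle,\qquad \dot S=0,\quad \ddot V=g\times S,
$$

where $\eta=(S,-M_b\dot V(0),M_bV(0))$.

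Suppose that this expression vanishes for all $t,z$. Fix the root axis, with twist $\xi_1=(s,o\times s)$. By $\mathcal C_2$(ii) and analyticity, the values of $W^*$ on the chart span the annihilator of $\xi_1$. Hence $(S,V(t))=\alpha(t)\xi_1$.

Since $S$ is constant, so is $\alpha$. Then $0=\ddot V=\alpha\,g\times s$, which forces $\alpha=0$ and $\eta=0$. Lemma 4 and the freedom of $z$ show that $\Delta\not\equiv0$ on $\mathcal J^*$. Therefore $R_j\not\equiv0$.

**Type III.** Here $\eta e^{-At}\phi(z)=(\eta_0+t\eta_1)\cdot(N_1\times N_2)$, where $(\eta_0,\eta_1)$ determines $\eta$. The root direction and the roll angle are task coordinates. Varying them rotates the unit rigidly, so $N_1\times N_2$ spans $\mathbb R^3$. Lemma 4 again gives $R_j\not\equiv0$.

The set where all $R_j\neq0$ is thus open and dense in $\mathcal J^*$. This proves part 1, and Lemma 1 gives part 2. ∎

### A.6 Proof of Theorem 2

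Number the last five links and their joints $1,\dots,5$. Their configuration $q'$ lies in $SE(3)\times\mathbb T^4$. Let $V_i$ and $I_i$ be the twist and spatial inertia of link $i$, and let $\xi_i$ be the twist of its joint. Put $\Pi_i=\sum_{l\ge i}I_lV_l$. The five passive equations take the form

$$
\frac{d}{dt}\theta_i(\dot q')=Q_i(\dot q')+G_i(q'),\qquad
\theta_i=\langle\xi_i,\Pi_i\rangle,\quad Q_i=\langle\dot\xi_i,\Pi_i\rangle . \tag{11}
$$

The axis $\xi_i$ is fixed in link $i$. Hence $\theta_i$ is linear and $Q_i$ is quadratic in $\dot q'$, with coefficients that depend only on $q'$.

**Step 1: flatness forces a common zero.** Suppose that the robot is flat. On any small box of output derivatives, $q'$ is a nonconstant function of them, because nearby initial configurations are arbitrary.

Let $r$ be the highest derivative order on which $q'$ depends in this box, and put $U_l=\partial q'/\partial\zeta_l^{(r)}$. Equation (11) is an identity in the output derivatives. The coefficient of $\zeta_l^{(r+2)}$ gives $\theta_i(U_l)\equiv0$.

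It follows that $\theta_i(\dot q')$ has order at most $r$, so its time derivative is affine in $\zeta^{(r+1)}$. The coefficient of $(\zeta_l^{(r+1)})^2$ then gives $Q_i(U_l)\equiv0$. Thus, at some point of the box, the system

$$
\theta_i(U)=Q_i(U)=0,\qquad i=1,\dots,5, \tag{12}
$$

has a solution $U\neq0$.

**Step 2: reduction to one example.** System (12) consists of ten homogeneous equations in ten unknowns. Its resultant is a polynomial in the coefficients, and vanishes exactly when there is a nonzero complex solution [21, Chap. 3]. In the frame of link 1, the resultant is analytic in the parameters and the four internal angles.

Suppose that it is not identically zero. For almost all parameters, it is then nonzero on an open dense set of configurations. Flatness persists at nearby motions, so the box in Step 1 could be chosen over this set. That is a contradiction.

It remains to find one example. Replace $I_i$ by $\delta^iI_i$, divide the $i$th pair of equations by $\delta^i$, and let $\delta\to0$. By continuity, it suffices to treat the limiting system, in which $\Pi_i=I_iV_i$.

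**Step 3: one link.** Consider an axis $(o,s)$ with twist $\xi$, carrying a unit point mass at $p=o+l\,d_1$. Here $l>0$, $d_1$ is a unit vector orthogonal to $s$, and $d_2=s\times d_1$. Let $T$ be the projection along $\xi$ onto the hyperplane

$$
\mathcal H=\{V:\langle\xi,IV\rangle=0\}.
$$

Write $V(p)$ for the velocity of the point $p$ under a twist $V$. The quadratic form of the link is

$$
Q=\dot s\cdot\big((p-o)\times\dot p\big)-s\cdot(\dot o\times\dot p).
$$

Under $TV$, the velocities $\dot o$ and $\dot s$ are the same as under $V$, while $\dot p=V(p)-(V(p)\cdot d_2)d_2$. Hence

$$
Q(TV)\longrightarrow\big(V(o)\cdot d_1\big)\big(V(o)\cdot d_2\big)\qquad\text{as } l\to0 .
$$

For any complex $V\neq0$, this limit is nonzero for suitable real $o,d_1,d_2$. The link parameters form a connected analytic manifold. One link can therefore be chosen so that $Q(TV)\neq0$ for any given finite set of nonzero twists. We can also require $\xi$ to avoid a given hyperplane, since revolute twists span $\mathbb R^6$.

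**Step 4: induction.** Choose link 1 so that the complex cone

$$
\mathcal K_1=\{V\in\mathcal H_1:Q_1(V)=0\}
$$

has dimension four.

Given $\mathcal K_{i-1}$, select a nonzero point on each irreducible component. Choose link $i$ so that $Q_i\circ T_i$ is nonzero at these points and $\xi_i\notin\mathcal H_{i-1}$. Then $T_i$ is injective on $\mathcal H_{i-1}$. The values of $V_i$ allowed by the first $i$ pairs of equations form the cone

$$
\mathcal K_i=T_i\big(\mathcal K_{i-1}\cap\{Q_i\circ T_i=0\}\big),
$$

whose dimension is smaller than that of $\mathcal K_{i-1}$.

Therefore $\mathcal K_5=\{0\}$. By injectivity, $V_5=0$ forces $V_4=\dots=V_1=0$. The limiting system has no nonzero complex solution, so the resultant is not identically zero. ∎

### A.7 Proof of Corollary 2

Put $Y=(\zeta,\dots,\zeta^{(r-1)})$. Take $r$ large enough that $(q,\dot q)=\Theta(Y)$ and $u=\mathcal U(Y,\zeta^{(r)})$. Varying the initial state under a fixed input gives a local right inverse of $\Theta$. Hence $\Theta$ is a submersion.

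Complete $\Theta$ by functions $\chi(Y)$ to a local diffeomorphism, and use $\chi$ as the controller state. Recover $Y$ from $(q,\dot q,\chi)$, and apply

$$
u=\mathcal U(Y,v),\qquad \dot\chi=\partial_Y\chi\cdot(\dot\zeta,\dots,\zeta^{(r-1)},v).
$$

In the coordinates $Y$, the closed loop is $\zeta^{(r)}=v$. The stated choice of $v$ gives a Hurwitz linear equation for $\varepsilon$. The bound follows because $\Theta$ is locally Lipschitz. ∎
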